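# RATCHET: A Near-Tight Threshold for Gated Reference Evolution under Accept-Only Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-improving language-model systems often replace their reference policy only when a candidate beats it by a positive tolerance. We determine how small this tolerance must be for a system to follow a drifting task when promotion decisions are its only feedback. Consider a task family that can be solved from a few approximate policy scores. Let $C$ measure how well a base policy covers the queried policies, and let $I\ge1$ bound the Kullback–Leibler (KL) radius of the family. For fixed accuracy and query precision, and drift that may react to promotions, the worst-case threshold is $1/(CI)$ up to logarithmic factors.

Below the threshold, our proposer RATCHET has dynamic regret linear in the total drift, apart from the accuracy term. It passes a finite-sample score and proxy-KL gate, although it need not be computationally efficient. Above the threshold, there are families on which every proposer has linear regret. One such family has $O(k)$-bit responses and is solved by $4k$ score queries, yet it defeats every inverse-polynomial tolerance for exponentially many phases. Gates based on valid tests of rollout scores have the same threshold, measured in rollouts. With exact scores and a small negative tolerance, the dependence on $C$ and $I$ disappears.

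## 1 Introduction

Iterative fine-tuning of large language models commonly keeps a reference policy and replaces it as training proceeds. For a stationary objective, recent theory explains the benefits of on-policy updates and reference resets through coverage [11, 14]. The ATLAS framework of Jeon et al. [12] uses reference replacement on non-stationary tasks. Its inspector selects one of finitely many candidates. It promotes that candidate only if the score rises by a tolerance $\epsilon_s$ and a token-level KL proxy stays within a budget $\delta_H$. Other self-improvement methods restrict what the proposer learns from the gate, so that promotions remain statistically valid [2, 8, 15].

These gates are meant to prevent regressions without causing stagnation. The validity guarantees address the first goal. The regret analysis in [12] addresses the second, but it explicitly omits the accept/reject rule, the finite candidate set and the proxy. It therefore leaves open whether a system that must improve at every promotion can keep adapting.

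In this work, we answer this question when the gate is the only source of information about the current task. The difficulty is that a question answered by a promotion uses up some of the remaining room for improvement. To keep asking, the system must hold a policy that loses score when the task changes. However, a policy can withdraw probability only from responses that it already produces. When the response space is large, the drift can avoid those responses.

The closest earlier work is on Valiant's model of evolvability [16], in which mutations are selected by their empirical performance. Feldman [4] showed that this model can simulate correlational query algorithms if small decreases in performance are allowed. Kanade, Valiant and Vaughan [13] made the simulation resistant to drift, again allowing small decreases. They also showed that strictly improving neighborhoods imply drift resistance. Under quadratic loss, Feldman obtained monotone evolution of statistical-query-learnable classes over a fixed distribution [6], and of large-margin halfspaces over all distributions [5]. These results concern binary targets, for which every query can be negated and coverage plays no role.

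Our construction borrows several ideas. Running a learner against a model of the task until the model is refuted is due to Feldman [6, 7]. The split into a main policy and a small experimental part follows [13]. Hardt [10] spends score to extract answers from a gate. Our pricing function is the cost function of Hanson's logarithmic market scoring rule [9].

Our contributions are as follows:

(i) We convert any score-query learner into a proposer that improves every insufficiently accurate checkpoint by order $1/(CI)$, for fixed accuracy, precision and step size. This gives a dynamic regret bound that includes all three components omitted in [12].

(ii) We show that the product $CI$ is necessary in the worst case, up to logarithms, under drift that reacts to promotions. The lower bound allows unlimited memory and computation.

(iii) We show that even drift fixed in advance can cause a long freeze after it stops.

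(iv) We give nearly matching rollout bounds for statistical gates, and show that an exact gate with a small negative tolerance avoids the obstruction.

## 2 Proposed Methods

### 2.1 Problem Formulation and Roles

**Tasks.** Responses are token sequences of a fixed length $L$. An instance $z=(x,r)$ consists of a prompt $x$ and an evaluator $r$ that maps responses to $[0,1]$. A policy sees only the prompt. A task $P$ is a distribution on a finite set of instances. For a policy, or any signed kernel $v$, write

$$v[z]=\sum_y v(y\mid x)r(y),\qquad J_P(v)=\mathbb E_{z\sim P}\,v[z],\qquad \|v\|=\max_x\tfrac12\sum_y|v(y\mid x)|.$$

Let $J_P^*=\sup_{\pi\in\Pi}J_P(\pi)$ for a fixed comparator class $\Pi$.

**Environment, proposer and gate.** Phase $t$ begins with a reference $\pi_t$. The environment chooses $P_t$ from a known family $\mathcal P$, possibly using earlier candidates and promotions. The proposer submits at most $M$ candidates. The gate either promotes one of them to be $\pi_{t+1}$ or keeps $\pi_t$. The proposer learns only which candidate, if any, was promoted. Dynamic regret and total drift are

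$$R_T=\sum_{t=1}^T\bigl(J^*_{P_t}-J_{P_t}(\pi_t)\bigr),\qquad V_T=\sum_{t=1}^{T-1}\sup_\pi\bigl|J_{P_{t+1}}(\pi)-J_{P_t}(\pi)\bigr|,$$

where the supremum is over all policies. The *gain* of a candidate $\pi'$ is $J_{P_t}(\pi')-J_{P_t}(\pi_t)$.

Fix $0<\tau\le\varepsilon\le1/2$ with $1/\tau$ an integer.

**Assumption 2.1 (Learnability from scores).** There is a randomized learner that adaptively submits $q$ policies, receives a number for each, and outputs a policy $f$. For every $P\in\mathcal P$, if each query $g$ is answered within $\tau$ of $J_P(g)$, then $J_P(f)\ge J_P^*-\varepsilon$ with probability at least $1/2$. The answers may be randomized and may depend on earlier queries.

**Assumption 2.2 (Query coverage).** There is a base policy $\pi_b$ such that every query satisfies $g(y\mid x)\le C\pi_b(y\mid x)$, whatever answers the learner receives. The output need not be covered.

**Assumption 2.3 (KL radius).** There is a distribution $P_0$ with $D_{\rm KL}(P\|P_0)\le I$ for all $P\in\mathcal P$, where $I\ge1$.

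A fixed list of $q$ queries is covered by its average with $C=q$. A finite family lies within KL divergence $\log|\mathcal P|$ of its average task.

### 2.2 RATCHET algorithm

**Contrasts.** Let $\mathcal W$ be the set of differences $g-g'$ of policies with $g,g'\le C\pi_b$. This set is convex and symmetric. Every $v\in\mathcal W$ satisfies $|v[z]|\le\|v\|\le1$ and $|v|\le C\pi_b$.

Choose a step size $\kappa\le\varepsilon$ with $1/\kappa$ an integer, and set

$$\theta=\tau/2,\qquad B=4(I+1)/\theta^2,\qquad m=\lceil 8B/\theta^2\rceil .$$

**Pricing function.** For $v\in\mathcal W$, define

$$\Phi(v)=\frac1B\log\frac{1+\mathbb E_{P_0}e^{Bv[z]}}2,\qquad
\mu_v(d)=\frac{\mathbb E_{P_0}\bigl[e^{Bv[z]}d[z]\bigr]}{1+\mathbb E_{P_0}e^{Bv[z]}}.$$

The linear functional $\mu_v$ is the derivative of $\Phi$. It serves as a model of the current task.

**Checkpoints.** A checkpoint $s$ has three kinds of slots:

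- arbitrary *solution* policies $f_1,\dots,f_{1/\kappa}$, with average $\bar f$;
- one *currency* $e\in\mathcal W$;
- *positions* $v_1,\dots,v_m\in\mathcal W$, with average $\bar v$.

It represents the policy

$$\pi_s=(1-\kappa)\bar f+\kappa\pi_b+\frac{\kappa}{8C}\Bigl[\bigl(2-\Phi(\bar v)\bigr)e+\theta\bar v\Bigr].\tag{1}$$

The positions are paid for in the currency, at price $\Phi(\bar v)$. When the currency has a positive score, the score of $\pi_s$ is therefore concave in $\bar v$, and correcting the model raises it. Any starting policy $f$ gives the checkpoint $(1-\kappa)f+\kappa\pi_b$ by setting all contrasts to zero.

**Algorithm 1: RATCHET proposal from checkpoint $s$**

1. Draw $b\in\{0,\theta,\dots,1\}$ and $\lambda\in\{0,\theta,\dots,1/\theta\}$ uniformly.
2. Run the learner, answering each query $g$ with $b+\lambda\mu_{\bar v}(g-\pi_b)$. Let $f$ be its output.
3. Choose one of its queries $g$ and a sign uniformly, and set $d=\pm(g-\pi_b)$.
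4. With probability $1/3$ each, replace a uniform solution slot by $f$, the currency by $d$, or a uniform position by $d$.

The proposer uses no scores and has no memory other than its checkpoint.

**Empirical gate.** We use the selection and acceptance rules of [12]. In each phase the gate draws $n$ fresh instances. It estimates the score $\widehat J$ of the reference and of each candidate from one response per instance. On each instance it also draws two reference responses and calls the better one $y^+$. The proxy $\widehat{\rm KL}(\pi')$ is the sample average of

$$\frac1L\sum_{j=1}^L D_{\rm KL}\bigl(\pi'(\cdot\mid x,y^+_{<j})\,\big\|\,\pi_t(\cdot\mid x,y^+_{<j})\bigr).\tag{2}$$

The gate selects a candidate $\pi'$ that maximizes $\widehat J-\beta_{\rm ref}\widehat{\rm KL}$. It promotes $\pi'$ if $\widehat J(\pi')-\widehat J(\pi_t)\ge\epsilon_s$ and $\widehat{\rm KL}(\pi')\le\delta_H$.

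### 2.3 Theorems for Gated Reference Analysis

Define

$$\gamma_*=\frac{\kappa\tau^6}{2^{17}\,C(I+1)},\qquad p_*=\frac{\tau^5}{2^{13}q}.$$

**Theorem 2.4 (Improvement from every checkpoint).** *Suppose Assumptions 2.1–2.3 hold. Let $P\in\mathcal P$, and let $s$ be any checkpoint with $J_P(\pi_s)<J_P^*-3\varepsilon$. With probability at least $p_*$, Algorithm 1 returns a checkpoint $s'$ with*

$$J_P(\pi_{s'})-J_P(\pi_s)\ge\max\Bigl\{\gamma_*,\ \frac{\tau^2}{64}\|\pi_{s'}-\pi_s\|\Bigr\}.\tag{3}$$

**Dynamic Regret Analysis.** The checkpoint in Theorem 2.4 is arbitrary, so the theorem applies after any history of drift.

**Theorem 2.5 (Tracking through the empirical gate).** *Suppose Assumptions 2.1–2.3 hold and $\pi_b\ge\pi_{\min}>0$. Put $\Lambda=\log(2/(\kappa\pi_{\min}))$, and assume*

$$8\kappa(\Lambda+1)\le\delta_H,\qquad 0<\epsilon_s\le\gamma_*/2,\qquad 0\le\beta_{\rm ref}\delta_H\le\epsilon_s/2.$$

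*Use $M\ge p_*^{-1}\log(2T/\delta)$ independent proposals and $n\ge8\epsilon_s^{-2}\log(10MT/\delta)$ instances per phase. For every initial checkpoint and every environment, with probability at least $1-\delta$, every promotion has gain at least $\epsilon_s/2$ and*

$$R_T\le3\varepsilon T+\frac{2(1+V_T)}{\epsilon_s}.$$

Full support can always be arranged by averaging $\pi_b$ with the uniform policy, which doubles $C$. The proofs are in Appendix A.

## 3 Hardness Results

### 3.1 Setup and Domain

A gate is *$\gamma$-sound*, for $0<\gamma\le1$, if every candidate it promotes has gain at least $\gamma$. Otherwise its decision may be any function of the phase, the current task, the reference, the candidates and fresh coins. In this section the proposer may choose the initial reference, submit arbitrary policies, and use unlimited memory and computation. The comparator class contains all policies.

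**The family $\mathcal P(k,A,N)$.** Let $1\le A,N\le2^k$. A task is indexed by a level $a\in[A]$, a pointer $u\in[A]$ written in $k$ bits, and strings $\xi_1,\dots,\xi_i\in\{0,1\}^k$ with $1\le i\le N$. Three prompt types occur with probability $1/3$ each.

- **Ladder prompt.** The response $(a',j)\in[A]\times\{0,\dots,k\}$ scores 1 if $a'<a$. It also scores 1 if $a'=a$ and either $j=0$ or bit $j$ of $u$ is 1. Every other response scores 0.
- **Code prompts.** The prompt is $(\xi_1,\dots,\xi_i,x_{i+1},\dots,x_N)$, where the last $N-i$ strings are independent and uniform. The response $u$ scores 0, and every other response scores 1.
- **Key prompt.** The response $\xi_i$, called the *key*, scores 1. Every other response scores 0.

We add a null response and encode all responses in $L=O(k)$ bits. Unused strings behave as the null response. Every task has $J_P^*=1$.

**Lemma 3.1.** *The family satisfies Assumptions 2.1–2.3 with $q=4k$, any $\tau\le1/20$, an exactly optimal output, and*

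$$C=6Ak,\qquad I=3Nk,\qquad \pi_{\min}=2^{-O(k)}.$$

### 3.2 Results

**Theorem 3.2 (The product $CI$ is necessary).** *On $\mathcal P(k,A,N)$, suppose $2^k\ge20MT^2$ and*

$$\gamma\ge\frac{8}{AN}=\frac{144k^2}{CI}.$$

*There is an environment, changing the task only after promotions, against which every proposer and every $\gamma$-sound gate satisfy*

$$\mathbb E R_T\ge T/5,\qquad \mathbb EV_T\le2/\gamma.$$

We may take $k=\lceil\log_2\max\{A,N,20MT^2\}\rceil$. For fixed $\varepsilon$, $\tau$ and $\delta_H$, Theorem 2.5 permits $\kappa=\Theta(1/k)$, and hence a tolerance of order $1/(kCI)$. The two thresholds differ by a factor $O(k^3)$.

For an exponential separation, take $A=2^k$ and $N=1$. Let $M$ and $1/\gamma$ be polynomial in $k$, with $k$ large. Then $4k$ revealed scores solve any task, but polynomial expected drift forces regret $T/5$ at horizon $T=\lfloor2^{k/3}\rfloor$.

Long freezes also occur when the drift does not react to the system.

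**Theorem 3.3 (Freezing after the drift stops).** *On $\mathcal P(k,2^k,1)$, suppose $T\ge17\ell^2/\gamma$ and $2^k\ge20MT^2$. For every proposer and every $\gamma$-sound gate, there is a fixed sequence of at most $T$ tasks whose last $\ell$ tasks are equal, with the following property. With probability at least $1/2$, nothing is promoted in those $\ell$ phases and the reference is suboptimal by at least $1/6$.*

### 3.3 Ablation Study

**Replacing the tolerance by a test.** A *test gate* draws $n$ fresh instances. On each, it samples one response from the reference and one from every candidate, under any coupling. It decides from the resulting $n$ i.i.d. score vectors alone. The gate has *level $\alpha$* if, under every law of the score vector, each candidate whose mean does not exceed the reference's is promoted with probability at most $\alpha$.

**Theorem 3.4 (Rollouts per phase).**

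*(a) On $\mathcal P(k,A,N)$, suppose $2^k\ge20MT^2$, $\alpha\le1/(30MT)$ and $n\le CI/(144k^2)$. For every proposer and every level-$\alpha$ test gate, some environment gives $\mathbb ER_T\ge T/10$ and $\mathbb EV_T\le2n$.*

*(b) Under Assumptions 2.1–2.3, let $M\ge p_*^{-1}\log(2T/\delta)$ and $\alpha\le\delta/(4MT)$. There is a level-$\alpha$ test gate with $n=\lceil2^{12}\log(1/\alpha)/(\tau^2\gamma_*)\rceil$ for which RATCHET satisfies $R_T\le3\varepsilon T+2(1+V_T)/\gamma_*$ with probability at least $1-\delta$.*

For fixed $\varepsilon$ and $\tau$, the worst-case number of instances per phase is therefore $CI$ up to logarithms.

**Reversing the sign of the tolerance.** The acceptance rule in [12] has $\epsilon_s\ge0$, while the description of its bandit experiment uses a negative threshold. Under accept-only feedback the sign matters. The next result adapts the restart argument of [13].

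**Proposition 3.5.** *Suppose only Assumption 2.1 holds. Let the gate receive one candidate and promote it exactly when its gain is at least $-\sigma$, where $0<\sigma\le\varepsilon\tau/8$. Then a proposer with memory achieves*

$$\mathbb ER_T\le6\varepsilon T+O\Bigl(\frac{q\log(1/\varepsilon)}{\tau^3\sigma}\Bigr)(1+\mathbb EV_T).$$

## 4 Conclusion

We determined the worst-case cost of requiring every promotion to be an improvement when promotions are the only feedback and drift can react to them. For fixed accuracy and precision, this cost is query coverage times KL radius, up to logarithms. It governs both the tolerance of a threshold gate and the rollout budget of a statistical gate, and it can be exponential in the response length. Future work could determine the threshold for each individual task family, and whether gradient-based proposers can attain it.

## References

[1] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

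[2] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

[3] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

[4] V. Feldman. Evolvability from learning algorithms. STOC, 2008.

[5] V. Feldman. Distribution-independent evolvability of linear threshold functions. COLT, 2011.

[6] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *JCSS*, 2012.

[7] V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.

[8] J. Hamm, Y. Zhang. TAME: A unified acceptance model for self-improvement loops with statistical guarantees. arXiv:2611.40416, 2026.

[9] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.

[10] M. Hardt. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733, 2017.

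[11] A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

[12] U. Jeon, J. Kwon, M. A. Sullivan, C. E. Lee, G. Lin. ATLAS: A multi-LLM training framework for EvoDPO with adaptive reference evolution. arXiv:2602.02709, 2026.

[13] V. Kanade, L. G. Valiant, J. W. Vaughan. Evolution with drifting targets. COLT, 2010.

[14] J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

[15] X. Sun, Y. Zeng, Z. She, X. Wang. Which self-improvements should we trust? Reliable self-improvement when agents reuse their benchmarks. arXiv:2609.33180, 2026.

[16] L. G. Valiant. Evolvability. *JACM*, 2009.

[17] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

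## Appendix A Proofs for Section 2.3

### A.1 Auxiliary Lemmas

We use Hoeffding's inequality and two further standard facts [1]. Hoeffding's lemma gives $\log\mathbb Ee^{X}\le\mathbb EX+c^2/2$ when $|X|\le c$. The Donsker–Varadhan inequality gives $\log\mathbb E_{P_0}e^{X}\ge\mathbb E_PX-D_{\rm KL}(P\|P_0)$.

**Lemma A.1 (Pricing function).** *Let $v,v',d\in\mathcal W$, $\Delta=v'-v$ and $P\in\mathcal P$. Then:*

*(a) $\Phi(0)=0$, $|\Phi(v')-\Phi(v)|\le\|\Delta\|$ and $|\mu_v(d)|\le1$;*

*(b) $0\le\Phi(v')-\Phi(v)-\mu_v(\Delta)\le B\|\Delta\|^2/2$;*

*(c) $\Phi(v)\ge\max\{0,J_P(v)\}-\theta^2/4$.*

*Proof.* Mix $P_0$ equally with a dummy instance on which every contrast vanishes. Tilt this mixture by $e^{Bv[z]}$ to obtain a distribution $Q$. Then

$$\mu_v(d)=\mathbb E_Qd[z],\qquad \Phi(v')-\Phi(v)=B^{-1}\log\mathbb E_Qe^{B\Delta[z]}.$$

Since $|\Delta[z]|\le\|\Delta\|$, part (a) follows. Jensen's inequality and Hoeffding's lemma give (b). Finally,

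$$\log\bigl(1+\mathbb E_{P_0}e^{Bv[z]}\bigr)\ge\max\{0,\ BJ_P(v)-I\},$$

and $(I+\log2)/B\le\theta^2/4$, which gives (c). ∎

**Lemma A.2 (Checkpoints).** *Each $\pi_s$ is a policy with $\pi_s\ge\kappa\pi_b/2$. Replacing a solution, the currency or a position changes it in $\|\cdot\|$ by at most $\kappa$, $3\kappa/(4C)$ or $\kappa/(2Cm)$, respectively.*

*Proof.* By Lemma A.1(a), $1\le2-\Phi(\bar v)\le3$. The bracket in (1) therefore sums to zero over responses and is at most $4C\pi_b$ in absolute value. This proves the first claim.

Each solution slot has weight at most $\kappa$. Replacing the currency changes the bracket by at most $6$ in norm. Replacing a position changes both $\bar v$ and $\Phi(\bar v)$ by at most $2/m$, so it changes the bracket by at most $4/m$. ∎

**Lemma A.3 (Proxy KL).** *Suppose $\pi_t,\pi'\ge e^{-\Lambda}$ and $\|\pi'-\pi_t\|\le\kappa$. Then (2) lies in $[0,\Lambda]$ and has expectation at most $4\kappa(\Lambda+1)$.*

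*Proof.* A next-token probability is at least the probability of any full response that extends it, and hence at least $e^{-\Lambda}$. For two such next-token laws $p',p$, we have $D_{\rm KL}(p'\|p)\le\Lambda$ and

$$D_{\rm KL}(p'\|p)\le\sum_{p'>p}\Bigl[(p'-p)\log\frac{p'}p+p\log\frac{p'}p\Bigr]\le(\Lambda+1)\,{\rm TV}(p',p).$$

Fix a prompt and a position $j$. Consider the hybrid law that draws $j-1$ tokens from $\pi_t$ and the next token from $\pi'$. It is within $\kappa$ in total variation of the length-$j$ marginal of $\pi'$, and so within $2\kappa$ of that of $\pi_t$. The latter distance equals the expected next-token total variation along a response from $\pi_t$.

Given the instance, the law of $y^+$ is at most $2\pi_t(\cdot\mid x)$, because $y^+$ is one of two draws. Multiplying these bounds and averaging over $j$ proves the claim. ∎

### A.2 Proof of Theorem 2.4

Write $J=J_P$, $\mu=\mu_{\bar v}$ and $c=J(e)\in[-1,1]$. Fix a grid pair $(b,\lambda)$ such that

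$$|b-J(\pi_b)|\le\theta/2,\qquad
\begin{cases}\lambda=0&\text{if }c<\theta,\\ |\lambda-c/\theta|\le\theta/2&\text{if }c\ge\theta.\end{cases}$$

Since $\theta\le1/4$, step 1 draws this pair with probability at least $\theta^3/2$. Condition on this event.

Compare the run in step 2 with a run on the same coins in which every answer with error above $\tau$ is replaced by the true score. The corrected run succeeds with probability at least $1/2$, and the two runs agree unless an answer is corrected. Thus, with probability at least $1/2$, either $J(f)\ge J_P^*-\varepsilon$ or some query $g$ receives an answer with error above $\tau=2\theta$. We distinguish three cases.

**Case 1: the output is accurate.** Since $J(\pi_s)\ge J(\bar f)-\kappa$, we have $J(f)-J(\bar f)>\varepsilon$. Each difference $J(f)-J(f_i)$ is at most 1, so at least an $\varepsilon/2$ fraction of these differences are at least $\varepsilon/2$. Replacing such a slot gains at least $(1-\kappa)\kappa\varepsilon/2\ge\kappa\varepsilon/4$.

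**Case 2: an answer is wrong and $c<\theta$.** Here $|J(g)-b|>2\theta$, so $|J(g-\pi_b)|>3\theta/2$. With probability at least $1/(2q)$, step 3 chooses $d$ with $J(d)>3\theta/2$. By (1), replacing the currency gains at least $\kappa\theta/(16C)$.

**Case 3: an answer is wrong and $c\ge\theta$.** Define

$$F(v)=\theta J(v)-c\,\Phi(v),\qquad D(d)=\theta J(d)-c\,\mu(d).$$

The positions enter $J(\pi_s)$ only through the term $\kappa F(\bar v)/(8C)$.

The two grid errors change an answer by at most $\theta$ in total. Hence

$$\bigl|J(g-\pi_b)-(c/\theta)\mu(g-\pi_b)\bigr|>\theta.$$

With probability at least $1/(2q)$, step 3 therefore chooses $d$ with $D(d)>\theta^2$.

We next show that many existing positions are worth less than $d$. Lemma A.1(b) with $v'=0$ gives $\mu(\bar v)\ge\Phi(\bar v)$. Since $0<\theta/c\le1$, part (c) then gives

$$D(\bar v)\le F(\bar v)=c\bigl[(\theta/c)J(\bar v)-\Phi(\bar v)\bigr]\le\theta^2/4.$$

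Each $D(v_j)+2$ is nonnegative. By Markov's inequality, the fraction of positions with $D(v_j)\le\theta^2/2$ is at least

$$1-\frac{2+\theta^2/4}{2+\theta^2/2}\ge\frac{\theta^2}9.$$

Replacing such a position is a step of Frank–Wolfe type [3]. By Lemma A.1(b), it raises $F$ by at least

$$\frac{D(d)-D(v_j)}m-\frac{2B}{m^2}\ge\frac{\theta^2}{4m}.$$

The gain is therefore at least $\kappa\theta^2/(32Cm)$.

**Combining the cases.** Since $m\le33(I+1)/\theta^4$, all three gains are at least $\gamma_*$. By Lemma A.2, their ratios to $\|\pi_{s'}-\pi_s\|$ are at least $\varepsilon/4$, $\theta/12$ and $\theta^2/16$. Each of these is at least $\tau^2/64$. The total success probability is at least

$$\frac{\theta^3}2\cdot\frac12\cdot\frac1{2q}\cdot\frac13\cdot\frac{\theta^2}9\ge p_*.\qquad∎$$

### A.3 Proof of Theorem 2.5

Call phase $t$ *bad* if $J_{P_t}(\pi_t)<J^*_{P_t}-3\varepsilon$. Given the past, a bad phase has no candidate satisfying (3) with probability at most $e^{-p_*M}\le\delta/(2T)$.

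Now condition on the candidates. By Hoeffding's inequality, each score estimate has error above $\epsilon_s/4$ with probability at most $2e^{-n\epsilon_s^2/8}$. By Lemmas A.2 and A.3, each proxy has mean at most $\delta_H/2$. It exceeds $\delta_H$ with probability at most

$$e^{-n\delta_H^2/(2\Lambda^2)}\le e^{-n\epsilon_s^2/8},$$

because $\delta_H/\Lambda\ge8\kappa\ge\epsilon_s$. These estimation failures have total probability at most $5Me^{-n\epsilon_s^2/8}\le\delta/(2T)$ per phase. Thus, with probability at least $1-\delta$, no proposal or estimation failure occurs.

On this event, every promotion has gain at least $\epsilon_s/2$. In a bad phase, some candidate has empirical gain at least $3\epsilon_s/2$. The selected candidate then has empirical gain at least $3\epsilon_s/2-\beta_{\rm ref}\delta_H\ge\epsilon_s$, so it is promoted.

Finally, as in [13], the gains telescope:

$$\sum_{t=1}^T\bigl(J_{P_t}(\pi_{t+1})-J_{P_t}(\pi_t)\bigr)\le J_{P_T}(\pi_{T+1})-J_{P_1}(\pi_1)+V_T\le1+V_T.$$

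There are therefore at most $2(1+V_T)/\epsilon_s$ bad phases. Each costs at most 1, and every other phase costs at most $3\varepsilon$. ∎

## Appendix B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Each query answers null except on one prompt type. Answering $(a',j)$ on the ladder prompt gives total score $1/3$ or $2/3$, according to the score of that response. Binary search with $j=0$ finds $a$ in at most $k$ queries, and $k$ more queries read $u$.

Next, on code prompts, answer $u$ exactly when bit $j$ of string $h$ is 1. The total score is $1/6$ if $h>i$. If $h\le i$, it is $0$ or $1/3$ according to that bit of $\xi_h$. Binary search finds $i$, and $k$ more queries read $\xi_i$.

Distinct possible scores differ by at least $1/6$, so precision $1/20$ suffices. The policy that answers $(a,0)$, null and $\xi_i$ on the three prompt types has score 1. If the learner receives invalid answers, it clips all decoded indices to their ranges.

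On any prompt, the queries use at most $A(k+1)+1\le3Ak$ responses. Let $\pi_b$ be the average of the uniform law on these responses and the uniform law on all responses. This gives $C=6Ak$ and $\pi_{\min}=2^{-O(k)}$. There are at most $2^{Nk+2k+1}$ tasks, so their average witnesses $I=3Nk$. ∎

### B.2 The Promotion Budget

Both lower bounds use two ways of changing the task.

- An *inner move*, available when $i<N$, appends a fresh uniform string $\xi_{i+1}$.
- An *outer move* increases $a$, resets $i$ to 1, and then draws fresh independent uniform $u$ and $\xi_1$.

**Lemma B.1.** *Let $2^k\ge20MT^2$, and let the gate be $\gamma$-sound. Consider at most $T$ phases, divided into consecutive epochs on which the task is constant. Suppose that:*

- *the first task has $i=1$ and uniform $u$ and $\xi_1$;*
- *every later epoch begins with an inner or outer move;*
- *every epoch ends no later than its first promotion.*

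*Let $K$ be the number of promotions. Let $X_h$ be the largest probability that the reference or a candidate of epoch $h$ gives to that epoch's key on the key prompt, and put $X=\sum_hX_h$. Then $\mathbb EX\le1/10$ and $\mathbb EK\le2/\gamma$.*

*Proof.* Condition on the history before an epoch and on the proposer's entire random tape. Until the first promotion, the proposer observes only rejections. Its candidates in the epoch therefore belong to a list of at most $MT$ policies that is fixed by the conditioning. The key is uniform, so the conditional expectation of $X_h$ is at most $(MT+1)2^{-k}$. There are at most $T$ epochs, which gives $\mathbb EX\le1/10$.

Let $S\in[0,2/3]$ be the part of the reference's current score earned on ladder and code prompts. It changes in three ways.

1. A promotion in epoch $h$ raises $S$ by at least $\gamma-X_h/3$.
2. An inner move leaves $S$ unchanged in conditional expectation. The ladder and pointer stay the same, and the new law of the code prompts averages to the old law.
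3. An outer move lowers $S$ by at most $1/(3A)$ in conditional expectation. No ladder response loses score. The new pointer is independent of the reference and of the new code prompt, so the expected code contribution is at least $(1-1/A)/3$. The old code contribution was at most $1/3$.

There are fewer than $A$ outer moves, and the total change in $S$ is at most $2/3$. Therefore

$$\gamma\,\mathbb EK-\tfrac13\mathbb EX-\tfrac13\le\tfrac23,$$

which gives $\mathbb EK\le2/\gamma$. ∎

### B.3 Proof of Theorem 3.2

Start at $a=i=1$ with uniform $u$ and $\xi_1$. After each promotion, make an inner move if $i<N$, and otherwise make an outer move to level $a+1$. This defines up to $AN$ epochs. If the last of them ends, keep its task fixed from then on.

Apply Lemma B.1 to these epochs. Each move contributes at most 1 to $V_T$, so $\mathbb EV_T\le\mathbb EK\le2/\gamma$. Also,

$$\Pr(K=AN)\le\frac2{\gamma AN}\le\frac14.$$

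If $K<AN$, every phase belongs to an epoch and has regret at least $(1-X)/3$. Regret is always nonnegative on this family, so

$$\mathbb ER_T\ge\frac T3\Bigl(\frac34-\frac1{10}\Bigr)\ge\frac T5.\qquad∎$$

### B.4 Proof of Theorem 3.3

First consider a *moving* environment with $G=\lceil16\ell/\gamma\rceil$ blocks of $\ell$ phases, so that $G\ell\le T$. Every phase is an epoch with a fresh pointer and key. Starting from level 0, the level increases by a uniform element of $[8\ell^2]$ in the first phase of each block, and by 1 in every other phase. It never exceeds $9G\ell^2\le9T^2\le2^k$.

By Lemma B.1, some block contains a promotion with probability at most $2/(\gamma G)\le1/(8\ell)$. Let $Q_1,\dots,Q_\ell$ be the tasks of that block. The *stopped* environment agrees with the moving one before the block, uses $Q_1$ throughout the block, and then ends.

Condition on the history before the block and on the proposer's tape. This fixes the reference. It also fixes the candidates submitted in phase $j$ of the block after $j-1$ rejections. Let $\rho_j(Q)$ be the probability that the gate promotes one of them under task $Q$.

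Given its tasks, the moving block contains a promotion with probability

$$1-\prod_{h=1}^{\ell}\bigl(1-\rho_h(Q_h)\bigr)\ge\rho_j(Q_j).$$

Hence $\mathbb E\rho_j(Q_j)\le1/(8\ell)$ for each $j$. The conditional laws of $Q_1$ and $Q_j$ differ only by a shift of $j-1$ in a uniform variable on $8\ell^2$ values. Their total variation distance is at most $1/(8\ell)$, so $\mathbb E\rho_j(Q_1)\le1/(4\ell)$. The stopped block therefore contains a promotion with probability at most $1/4$.

The reference gives the key of $Q_1$ expected probability at most $2^{-k}$. By Markov's inequality, it gives the key more than $1/2$ with probability at most $2^{1-k}\le1/10$. Outside these two events, nothing is promoted and the suboptimality is at least $1/6$.

The task sequence is independent of the coins of the proposer and the gate. Averaging over it yields a fixed sequence with the stated property. ∎

### B.5 Proof of Theorem 3.4

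**Part (a).** Suppose a candidate has gain below $1/n$. Modify the law of the score vector by placing weight $1/(n+1)$ on the vector in which the reference scores 1 and all candidates score 0. Under the modified law, that candidate is no better than the reference.

All $n$ vectors come from the original component with probability $(n/(n+1))^n\ge1/e$. The level condition therefore bounds the candidate's original promotion probability by $e\alpha$.

Now add a veto on all promotions with gain below $1/n$. The resulting gate is $(1/n)$-sound, so Theorem 3.2 applies to it. Under a common coupling, the runs with and without the veto differ with probability at most $e\alpha MT<1/10$. The original gate thus has expected regret at least $T/5-T/10$. If the environment stops drifting at the first promotion with gain below $1/n$, then $\mathbb EV_T\le2n$ also holds.

**Part (b).** We use a betting test in the style of [17]. Couple each candidate's response maximally with the reference's response. Let $Z_1,\dots,Z_n$ be the resulting score differences, and put $Y_j=Z_j-\gamma_*/2$ and $\eta=\tau^2/512$. A candidate *passes* if

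$$\prod_{j=1}^n(1+\eta Y_j)\ge1/\alpha.$$

The gate promotes any passing candidate. If the gain is at most $\gamma_*/2$, the product has mean at most 1, so the candidate passes with probability at most $\alpha$. In particular, the gate has level $\alpha$.

Now let a candidate satisfy (3) with gain $\Delta$. Then $\mathbb EY_j\ge\Delta/2$. The maximal coupling gives

$$\mathbb EY_j^2\le\mathbb EZ_j^2\le\|\pi_{s'}-\pi_s\|\le64\Delta/\tau^2.$$

Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we obtain $\mathbb E(1+\eta Y_j)^{-1}\le1-\eta\Delta/4$. Markov's inequality, applied to the inverse product, shows that the candidate fails with probability at most $\alpha^{-1}e^{-n\eta\gamma_*/4}\le\alpha$.

By a union bound, with probability at least $1-\delta/2-2MT\alpha\ge1-\delta$, every bad phase has a promotion and every promotion gains more than $\gamma_*/2$. The telescoping argument of Appendix A.3 completes the proof. ∎

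### B.6 Proof of Proposition 3.5

**Walking and measuring.** The proposer can reach any policy in $\lceil1/\sigma\rceil$ equal steps along a line segment. Each step changes the score by at most $\sigma$ and is therefore promoted.

Let $f$ be its current solution. To compare $g$ with $g'$ at a threshold $h\in\{\tau/8,2\tau/8,\dots,1\}$, it first walks to $(1-\varepsilon)f+\varepsilon g$. It then proposes moving mass $\sigma/h\le\varepsilon$ from $g$ to $g'$. This proposal is rejected exactly when the current score of $g$ exceeds that of $g'$ by more than $h$.

Suppose all scores stay within $\tau/16$ of their values under a task $P$. The largest rejected threshold, or zero if there is none, is then within $\tau/4$ of the positive part of $J_P(g)-J_P(g')$. Testing both orders estimates the difference within $\tau/2$.

**Cycles.** Fix any policy $g_0$. Each cycle begins with a walk to $(1-\varepsilon)f+\varepsilon g_0$. For each $b\in\{0,\tau,\dots,1\}$, the proposer runs the learner $\lceil\log_2(1/\varepsilon)\rceil$ times. It answers a query $g$ with $b$ plus the estimated difference between $g$ and $g_0$. It also compares every output with $g_0$, and uses the best estimated output as $f$ in the next cycle.

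A cycle has fixed length $\ell=O(q\log(1/\varepsilon)/(\tau^2\sigma))$, and its opening walk takes at most $\varepsilon\ell$ phases.

**Regret.** Call a cycle *quiet* if it has a predecessor and the total drift over the two cycles is at most $\tau/16$. At most $1+32V_T/\tau$ cycles are not quiet.

Let $P$ be the task at the start of the predecessor, and let $b$ be the grid point closest to $J_P(g_0)$. If the cycle is quiet, all answers in the predecessor's runs with this $b$ are within $\tau$ of their scores under $P$. By the correction argument of Appendix A.2, the probability that the cycle is quiet and all these runs fail is at most $\varepsilon$.

In a quiet cycle without this failure, $f$ is $(\varepsilon+\tau)$-optimal for $P$. After the opening walk, every reference places weight $1-\varepsilon$ on $f$. Its regret is therefore at most $\varepsilon+\tau+\tau/8+\varepsilon\le4\varepsilon$. Summing over cycles gives

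$$\mathbb ER_T\le4\varepsilon T+2\varepsilon\ell\lceil T/\ell\rceil+\ell\bigl(1+32\,\mathbb EV_T/\tau\bigr),$$

which is the claimed bound. ∎

## Appendix C Limitations

The lower bounds require promotion decisions to be the only feedback about the current task. ATLAS also shows exploration scores to its supporters, so these bounds do not imply that its implementation freezes.

The upper bounds concern a constructed proposer rather than DPO. It stores mixtures of policies and evaluates $\Phi$ and $\mu$, which may be computationally expensive.

The threshold is a worst-case statement over families with given $C$ and $I$. Its tightness uses drift that reacts to promotions, and we do not claim that the powers of $\tau$ are optimal.
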